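\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tF}{\widetilde F}
\newcommand{\tG}{\widetilde G}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Number of Arbitrary Functions in Explicit Trajectories of Generic Driftless Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trajectories of a flat system with $m$ inputs can be written, without integration, in terms of $m$ arbitrary functions of time and finitely many of their derivatives. For a system that need not be flat, we ask how many arbitrary functions can enter a family of trajectories of this kind that fills an open set of states. We call this number the Monge rank. No bound is placed on the order of the derivatives.

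We prove that a generic analytic driftless system with $m$ inputs and $2m$ or $2m-1$ states has Monge rank exactly two when $m$ is large. More generally, let the number $n$ of states vary so that $n-m\to\infty$ and $n/(n-m)\to\gamma<\infty$. Then the Monge rank of a generic analytic system eventually lies between $\lceil\gamma\rceil-1$ and $\lceil\gamma\rceil$. It equals $\lfloor\gamma\rfloor$ if $\gamma<2$, or if $\gamma>6$ is not an integer. Finally, for an absolute constant $C$, a generic smooth driftless system with $m\geq3$ inputs and at least $m+Cm^{5/6}$ states is nowhere flat and nowhere linearizable by regular dynamic feedback.
\end{abstract}

\section{Introduction}

Monge's problem asks whether the solutions of an underdetermined differential system can be expressed through arbitrary functions and their derivatives. Hilbert (\cite{Hilbert}) gave an equation for which this is impossible, and Cartan (\cite{Cartan}) settled the case of one degree of freedom. In control theory the question returned as dynamic feedback linearization (\cite{CLM}) and differential flatness (\cite{FLMR}).

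Martin and Rouchon characterized flat driftless systems with two inputs (\cite{MR94}). They also proved that controllable driftless systems with $m\geq3$ inputs and $m+2$ states are flat (\cite{MR95}). L\'evine and Franch (\cite{LF}), using the algorithm of (\cite{Levine}), recently gave sufficient conditions for systems with $2m$ or $2m-1$ states. For general $m$ their conditions require $m-1$ of the input vector fields to span an involutive distribution. This raises the question of how much explicit motion survives, in the same dimensions, when no such structure is present.

The difficulty is that the order of a parametrization is not known in advance (see \cite{AP}, \cite{GKS}). Tests such as those of (\cite{Levine}, \cite{HGS}) concern restricted classes of flat outputs. The ruled manifold criterion (\cite{Rouchon}, \cite{Sluis}) applies at every order, but all systems that are linear in the inputs satisfy it.

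We measure explicit motion by the \emph{Monge rank} $\mu$, the largest number of independent arbitrary functions in a family of trajectories that is given without integration and fills an open set of states. Flat systems have $\mu=m$, and an involutive subdistribution of rank $q$ gives $\mu\geq q$. Write $k=n-m$. Our results for generic systems are the following.
\begin{itemize}
\item If the system is analytic, $n=2m$ or $n=2m-1$, and $m$ is large, then $\mu=2$ (Theorem \ref{thm2m}).
\item If the systems are analytic, $k\to\infty$ and $n/k\to\gamma<\infty$, then eventually $\lceil\gamma\rceil-1\leq\mu\leq\lceil\gamma\rceil$. Moreover $\mu=\lfloor\gamma\rfloor$ for $\gamma<2$ and for non-integer $\gamma>6$ (Theorem \ref{thmratio}). In these cases derivatives of any order achieve no more than involutive subdistributions do.
\item If the system is smooth, $m\geq3$ and $k\geq Cm^{5/6}$, then $\mu<m$, so that the system is nowhere flat (Theorem \ref{thmflat}).
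\end{itemize}

The proofs start, as in Hilbert's argument and in the ruled manifold criterion, from the highest derivative that occurs in a parametrization. We show that distributions invariant along this variable are essentially unaffected by deformations of the system. Such a distribution cannot contain many admissible directions, for otherwise it would impose an overdetermined linear system on the deformation. We then construct invariant distributions with many admissible directions whenever $\mu$ is large.

The linearized equation and its count go back to Gromov's study of horizontal immersions (\cite{Gromov}, see also \cite{Pansu}). Our maps are in general not immersions and have arbitrarily many variables, so that count has to be justified by a different argument. We also use K\"ahler differentials of differential fields (\cite{Johnson}), characteristic varieties (\cite{HTT}) and Macaulay's theorem (\cite{Macaulay}). The lower bounds follow the Cartan--K\"ahler method (\cite{BCGGG}).

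Section \ref{background} contains the definitions, and Section \ref{rigidsec} introduces the distributions attached to a parametrization. Section \ref{sec2m} treats $2m$ and $2m-1$ states, where the construction takes a single step. Section \ref{secratio} deals with other ratios, and Section \ref{secflat} with systems that have few constraints relative to their number of inputs. The main estimate is proved in the appendix.

\section{Mathematical Background}
\label{background}

Consider a driftless system $\dot x=\sum_{i=1}^m g_i(x)u_i$ with $n=m+k$ states, $k\geq1$, and independent input vector fields. After a static feedback and a permutation of the coordinates, it reads on an open set $U\subset\R^n$
\begin{equation}\label{sys}
\dot x_i=u_i\quad(1\leq i\leq m),\qquad \dot x_{m+\alpha}=\sum_{i=1}^mA_{\alpha i}(x)u_i\quad(1\leq\alpha\leq k).
\end{equation}
Let $\omega$ be the $\R^k$-valued form with components $dx_{m+\alpha}-\sum_iA_{\alpha i}dx_i$. Its kernel $D$ is spanned by the $g_i$. The restriction $\Omega$ of $d\omega$ to $D$ is the \emph{Levi form}.

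\begin{definition}
A point $x_0\in U$ is \emph{generic} if the numbers $\partial^\beta A_{\alpha i}(x_0)$, for all $\alpha,i$ and all multi-indices $\beta$, are algebraically independent over $\Q$. The system is \emph{generic} if its generic points are dense in $U$.
\end{definition}

By Baire's theorem, generic systems form a residual subset of $C^\infty(U,\R^{km})$. An analytic system on a connected $U$ is generic as soon as it has one generic point. Since $\Omega_\alpha(g_i,g_j)=g_jA_{\alpha i}-g_iA_{\alpha j}$, the $k\binom m2$ coefficients of $\Omega$ are algebraically independent at a generic point.

Let $y=(y_1,\dots,y_N)$ be arbitrary functions of time and $\kappa$ a finite list of constants. The total derivative is
\[
F=\frac{\partial}{\partial t}+\sum_{i=1}^N\sum_{j\geq0}y_i^{(j+1)}\frac{\partial}{\partial y_i^{(j)}}.
\]

\begin{definition}
An \emph{explicit family} is a smooth submersion
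\[
x=\Phi(t,\kappa,y,\dot y,\dots,y^{(r)})
\]
from an open set into $U$ such that $\omega(F\Phi)=0$. The integers $N$ and $r$ are arbitrary. Let $\nu_j$ be the maximal rank of the Jacobian matrix of $(\Phi,F\Phi,\dots,F^j\Phi)$ with respect to $y$ and its derivatives. The \emph{rank} of the family is $\limsup_j\nu_j/j$. The \emph{Monge rank} $\mu$ of \eqref{sys} is the supremum of the ranks of its explicit families.
\end{definition}

The $j$-jets of trajectories form a manifold of dimension $n+jm$, so $\mu\leq m$. If the system is flat on some open set, its flat parametrization has rank $m$. The same is true of the parametrization by Brunovsk\'y outputs when the system is linearized by a regular, that is invertible, dynamic compensator. Thus $\mu<m$ excludes both properties.

Two examples will be used later. If $D$ contains an involutive distribution of rank $q$, a Frobenius chart $x=\Phi(\kappa,y_1,\dots,y_q)$ is an explicit family of rank $q$. The Engel system $dx_2=x_3dx_1$, $dx_3=x_4dx_1$ has no involutive subdistribution of rank two, but it has the family of rank two
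\begin{equation}\label{engel}
x_1=y_1,\qquad x_2=y_2,\qquad x_3=\dot y_2/\dot y_1,\qquad x_4=\dot x_3/\dot y_1 .
\end{equation}

\section{Distributions attached to an explicit family}
\label{rigidsec}

Let $\Phi$ be an explicit family of a generic smooth system, and let $z_0$ be a point of its domain such that $\Phi(z_0)$ is generic. Such points are dense, because $\Phi$ is open. We replace all functions by their Taylor series at $z_0$, and treat the $y_i^{(j)}$ with $j>r$ as indeterminates.

Let $K_0$ be the field generated over $\Q$ by the variables $t,\kappa,y_i^{(j)}$. Let $K$ be generated over $K_0$ by $\Phi$, its partial derivatives, and the series $A_{\alpha i}^\beta=(\partial^\beta A_{\alpha i})\circ\Phi$. The $A^\beta_{\alpha i}$ are algebraically independent over $\Q$, and $K$ is stable under the partial derivatives. Unless stated otherwise, linear algebra is over $K$. In particular $\omega$ is a linear map from $K^n$ onto $Q=K^k$, with kernel $D$.

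If the series $\Phi$ does not involve $y$, the Jacobian matrices above vanish at $z_0$, and we disregard this point. Otherwise, after lowering $r$ and renumbering, we may assume that $G\Phi\neq0$, where
\[
G=\partial/\partial y_1^{(r)},\qquad B=[G,F].
\]
Here $B=\partial/\partial y_1^{(r-1)}$, or $B=0$ if $r=0$. In both cases $[G,B]=0$.

\subsection{Ranks and brackets}

Let $\cT$ be the space of finite $K$-linear combinations of $F$ and the coordinate fields $\partial/\partial y_i^{(j)}$, and put $\pi Z=Z\Phi\in K^n$. A field $Z\in\cT$ is \emph{horizontal} if $\omega\pi Z=0$. The field $F$ is horizontal by definition. So is $G$, since $\omega\pi G$ is the coefficient of $y_1^{(r+1)}$ in $\omega\pi F$.

A \emph{distribution} is a subspace $\Delta\subset\cT$. It is \emph{invariant} if $[G,\Delta]\subset\Delta$. We set
\[
e(\Delta)=\dim(\pi\Delta\cap D),\qquad f(\Delta)=\dim\omega\pi\Delta,
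\]
so that $\dim\pi\Delta=e(\Delta)+f(\Delta)$. For invariant $\Delta$ we write
\[
\Delta'=\Delta+[F,\Delta],\qquad \Delta^+=\Delta'+[G,\Delta']=\Delta+[F,\Delta]+[B,\Delta].
\]
The distribution $\Delta^+$ is again invariant.

For a horizontal field $Y$ and $\zeta\in K^n$, let $P_Y\zeta=Y(\omega\zeta)+d\omega(\zeta,\pi Y)$. Cartan's formula gives
\begin{equation}\label{bracket}
\omega\pi[Y,Z]=P_Y(\pi Z)\qquad(Z\in\cT).
\end{equation}
In particular $[Y,Z]$ is horizontal if $\pi Z=0$. For every subspace $T\subset K^n$, the operator $P_Y$ induces a linear map $T\to Q/\omega T$. Hence, if $\Delta_-\subset\Delta$ and $[Y,\Delta_-]\subset\Delta$, then
\begin{equation}\label{growth}
f(\Delta+[Y,\Delta])-f(\Delta)\leq\dim\pi\Delta-\dim\pi\Delta_- .
\end{equation}

We say that the \emph{formal rank} at $z_0$ is at most $\rho$ if there is a distribution $W\subset\ker\pi$, of finite codimension in $\cT$, with $\dim(W+[F,W])/W\leq\rho$.

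\begin{lem}\label{ranklem}
If the formal rank is at most $\rho$ at every point $z_0$ as above, then $\Phi$ has rank at most $\rho$.
\end{lem}

\begin{proof}
The fields $Z$ with $\ad_F^iZ\in W$ for all $i\leq j$ form a subspace of codimension at most $\operatorname{codim}W+j\rho$, and they annihilate $\Phi,\dots,F^j\Phi$. So the span $L_j$ of the differentials of these functions with respect to the $y_i^{(l)}$ has dimension at most $\operatorname{codim}W+j\rho$.

The elements of $L_j$ have order at most $r+j$. If $\dim L_j>\rho(r+j+1)$, then $\rho+1$ of them have the same order and independent leading coefficients. Applying powers of $F$ would give $\dim L_{j+i}\geq(\rho+1)i$ for all $i$, which is impossible. The Jacobian matrix therefore has rank at most $\rho(r+j+1)$ on a dense set, and hence everywhere.
\end{proof}

\subsection{Variations and rigidity}

Let $\delta:K\to\cM_0$ be the universal derivation of $K$ over $K_0$, so that $\cM_0$ is the space of K\"ahler differentials. The partial derivatives, and hence the fields of $\cT$, act on $\cM_0$. The partial derivatives commute with $\delta$.

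The elements of $\cM_0$ that lie in a finite dimensional $G$-stable subspace form a subspace. It is stable under each partial derivative $\partial$: if $V$ is finite dimensional and $G$-stable, so is $V+K\partial V$. Let $\cM$ be the quotient of $\cM_0$ by this subspace. From now on $\delta$ takes its values in $\cM$. We set
\[
\xi=\delta\Phi,\qquad \eta^\beta_{\alpha i}=\delta A^\beta_{\alpha i}-\sum_{a=1}^nA^{\beta+1_a}_{\alpha i}\,\xi_a .
\]
One may think of $\xi$ as a variation of the family, and of $\eta$ as a variation of the system at a fixed state.

Let $\cN=K[p_1,\dots,p_n]^{km}$. A field $Z$ acts on $\cN$ by differentiating the coefficients and adding the product by $p(\pi Z)=\sum_ap_aZ\Phi_a$. By the chain rule, $Z\eta^\beta_{\alpha i}=\sum_a(Z\Phi_a)\eta^{\beta+1_a}_{\alpha i}$. So the map that sends $p^\beta$ in position $(\alpha,i)$ to $\eta_{\alpha i}^\beta$ commutes with the partial derivatives.

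\begin{lem}\label{embed}
This map embeds $\cN$ in $\cM$.
\end{lem}

\begin{proof}
The differentials of the $A^\beta_{\alpha i}$ over $\Q$ are linearly independent. Passing to $\cM_0$ and to the $\eta^\beta_{\alpha i}$ involves only the differentials of the finitely many arguments and components of $\Phi$. Hence the kernel of $\cN\to\cM_0$ has finite dimension. It follows that every element of the kernel of $\cN\to\cM$ lies in a finite dimensional $G$-stable subspace of $\cN$. Since $\pi G\neq0$, the operator $G$ raises the degree in $p$, so such a subspace is zero.
\end{proof}

For $Z\in\cT$, define $\delta Z\in\cM\otimes\cT$ by applying $\delta$ to the coefficients of $Z$. Then $\delta(\pi Z)=Z\xi+\pi\delta Z$. We call $\Delta$ \emph{rigid} if $\delta\Delta\subset\cM\otimes\Delta$.

\begin{lem}\label{rigid}
Invariant distributions are rigid. If $\Delta$ is rigid, so are $\Delta+[F,\Delta]$ and $\Delta+[G,\Delta]$, and every horizontal $Y\in\Delta$ satisfies
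\begin{equation}\label{lin}
P_Y\xi\equiv\eta(Y)\pmod{\cM\otimes\omega\pi\Delta},\qquad \eta(Y)_\alpha=\sum_{i=1}^m(Y\Phi_i)\,\eta^0_{\alpha i}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Delta$ be invariant. Intersecting it with the span $\cT_1$ of $F$, $B$ and finitely many coordinate fields, we may assume $\Delta\subset\cT_1$. For $Z\in\Delta$ and $\theta\in\cT_1^*$ vanishing on $\Delta$, the expression $\theta(\delta Z)$ is bilinear. Its values therefore span a finite dimensional subspace of $\cM_0$. This subspace is $G$-stable, because
\[
G\big(\theta(\delta Z)\big)=(G\theta)(\delta Z)+\theta(\delta[G,Z]),
\]
where $G\theta$ is the Lie derivative. So it vanishes in $\cM$, and $\Delta$ is rigid.

The second statement holds because $\delta$ commutes with $\ad_F$ and $\ad_G$. Finally, applying $\delta$ to $\omega\pi Y=0$ gives $P_Y\xi-\eta(Y)+\omega\pi\delta Y=0$.
\end{proof}

For $\ell$ horizontal fields, \eqref{lin} consists of about $\ell k$ equations in the $n$ unknowns $\xi_a$, with arbitrary right-hand sides. The next proposition turns this count into an obstruction. Its proof is in the appendix.

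\begin{prop}\label{key}
Let $\ell\geq3$, $s\geq0$ and $f_*\geq0$ be integers, and put $\lambda=\frac{\ell-1}{s+1}$ and $\varphi_*=\binom{s+\ell-1}{s}$. Consider rigid distributions with $e(\Delta)\geq\ell$ and $f(\Delta)\leq f_*$.
\begin{enumerate}
\item If one exists and $\varphi_*\geq k$, then $k\leq f_*+(s+2)n/(\ell-1)$.
\item Let $1\leq\gamma<\ell$ and $c=1/(\ell+1-\gamma)$. Assume that
\begin{equation}\label{numer}
\lambda>c,\qquad \varphi_*\geq(1+c)f_*+c(\ell^2-3).
\end{equation}
Then none exists if $k\geq k_0$ and $n/k\leq\gamma+\varepsilon$, where $k_0$ and $\varepsilon>0$ depend only on $\ell,s,f_*,\gamma$.
\end{enumerate}
\end{prop}

\section{Driftless systems with $m$ inputs and $2m$ or $2m-1$ states}
\label{sec2m}

\begin{thm}\label{thm2m}
There is an integer $k_0$ such that every generic smooth system with $k\geq k_0$ and $n\geq2m-1$ has $\mu\leq2$. If moreover the system is analytic and $n=2m$ or $n=2m-1$, then $\mu=2$.
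\end{thm}

The \emph{saturation} of an invariant distribution $\Delta$ is the sum of all invariant distributions whose image under $\pi$ lies in $\pi\Delta$. It contains every $\partial/\partial y_i^{(j)}$ with $j>r$, so it has finite codimension. The following lemma removes all dependence on the order $r$.

\begin{lem}\label{stop}
If $\Delta$ is saturated and $e(\Delta^+)=e(\Delta)$, then the formal rank is at most $e(\Delta)$.
\end{lem}

\begin{proof}
Let $V=\Delta^+\cap\ker\pi$. By hypothesis, every horizontal field of $\Delta^+$ lies in $\Delta+V$. By \eqref{bracket} this applies to $[G,V]$, so $\Delta+V$ is invariant. It has the same image as $\Delta$, hence $V\subset\Delta$. Thus $V=\Delta\cap\ker\pi$, and every horizontal field of $\Delta^+$ lies in $\Delta$. In particular $V+[F,V]$ consists of horizontal fields of $\Delta$, and these have dimension $e(\Delta)$ modulo $V$.
\end{proof}

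\begin{lem}\label{start}
Assume that the formal rank exceeds one. Then there is a field $B_0$, either a coordinate field or zero, such that $\pi B$ lies in the span of $\pi F,\pi G,\pi B_0$, and such that one of $F,B_0$ is a horizontal field $Y$ with $\pi Y\notin K\pi G$.
\end{lem}

\begin{proof}
If $\pi F\notin K\pi G$, take $B_0=B$ and $Y=F$. Otherwise $P_F$ vanishes on $K\pi G$, so $[Z,F]$ is horizontal whenever $\pi Z\in K\pi G$. If $\pi B\notin K\pi G$, take $Y=B_0=B$.

In the remaining case some $\partial/\partial y_i^{(j)}$ has its image outside $K\pi G$, since otherwise $\ker\pi$ would have codimension one. Take for $Y=B_0$ such a field with $j$ maximal. It equals $[\partial/\partial y_i^{(j+1)},F]$, so it is horizontal.
\end{proof}

Let $\Delta_0$ be the saturation of the span of $F,G,B,B_0$. Then $\dim\pi\Delta_0\leq3$ and $e(\Delta_0)\geq2$. Modulo $\omega\pi\Delta_0$, the map $P_F$ vanishes on $\pi F$ and $\pi G$. Therefore
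\begin{equation}\label{first}
\omega\pi\Delta_0'=\omega\pi\Delta_0+K\omega\pi[F,B_0],\qquad f(\Delta_0')\leq f(\Delta_0)+1\leq2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2m}]
\emph{Upper bound.} Suppose that the formal rank exceeds two at some $z_0$. We claim that there is a rigid distribution with $e\geq3$ and $f\leq2$.

If $e(\Delta_0')\geq3$, take $\Delta_0'$. Otherwise, by \eqref{first}, $\Delta_0'$ has the same image as $\Delta_0+K[F,B_0]$. The latter is invariant, since $[F,B_0]$ commutes with $G$. By \eqref{growth}, $f(\Delta_0^+)=f(\Delta_0')\leq2$, and $e(\Delta_0^+)\geq3$ by Lemma \ref{stop}. This proves the claim.

Apply Proposition \ref{key} with $\ell=3$, $s=2$, $f_*=2$ and $\gamma=2$. Then $c=1/2<\lambda=2/3$, and both sides of the second inequality in \eqref{numer} equal $6$. Since $n\geq2m-1$ means $n/k\leq2+1/k$, we reach a contradiction for large $k$. Lemma \ref{ranklem} gives $\mu\leq2$.

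\emph{Lower bound.} Let the system be analytic, with $m\geq k\geq2$. We look for functions $x,a_1,a_2$ of $(w_0,w_1,w_2,w_3,\kappa)$, $\kappa\in\R^n$, such that $x$ maps
\[
\partial_3\qquad\text{and}\qquad Y=\partial_0+a_1\partial_1+a_2\partial_2
\]
into $D$, where $\partial_i=\partial/\partial w_i$. Consider the following $2k$ linear equations for $(\partial_3x,\partial_3a_1,\partial_3a_2)$:
\begin{equation}\label{ck}
\omega(\partial_3x)=0,\qquad d\omega(\partial_3x,Yx)+(\partial_3a_1)\,\omega(\partial_1x)+(\partial_3a_2)\,\omega(\partial_2x)=0 .
\end{equation}
On $w_3=0$ we prescribe $a_1=a_2=0$ and $x=\exp(w_0g_1)(\kappa+w_1\zeta_1+w_2\zeta_2)$.

At a generic point $x_0$, the map $\Omega(\cdot,g_1)$ has rank $\min(k,m-1)\geq k-1$. Choose $\zeta_1$ so that its image and $\omega\zeta_1$ span $\R^k$, and choose $\zeta_2$ with $\omega\zeta_2=-\Omega(g_2,g_1)$. At $w=0$, $\kappa=x_0$, the system \eqref{ck} then has full rank and admits the solution $(g_2,0,1)$. Extend this solution to an analytic function of the coefficients, and integrate by the Cauchy--Kovalevskaya theorem. Equations \eqref{ck} imply $\partial_3\,\omega(Yx)=0$, so $\omega(Yx)=0$.

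Near the base point, $x$ is a submersion that maps the span of $\partial_3$ and $Y$ injectively into $D$. This span is a distribution of rank two in four variables, with parameters $\kappa$. On a suitable open subset it has the normal form of Frobenius, Darboux or Engel (\cite{BCGGG}). Each of these has an explicit family of rank two, given by the first two, three or four formulas of \eqref{engel}, the other coordinates being constants. Composing with $x$ gives $\mu\geq2$.
\end{proof}

{\bf Remark:} In these dimensions, the systems that satisfy the conditions of (\cite{LF}) have $\mu=m$. For large $m$, an arbitrarily small perturbation thus leaves at most two of the $m$ arbitrary functions.

\section{Generalization to an arbitrary ratio of states to constraints}
\label{secratio}

\begin{thm}\label{thmratio}
Consider a sequence of generic analytic systems with $k\to\infty$ and $n/k\to\gamma<\infty$. All but finitely many of them satisfy
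\[
\lceil\gamma\rceil-1\leq\mu\leq\lceil\gamma\rceil .
\]
If $\gamma<2$, or if $\gamma>6$ is not an integer, then all but finitely many satisfy $\mu=\lfloor\gamma\rfloor$. The upper bounds also hold for generic smooth systems.
\end{thm}

\begin{proof}
\emph{1. Every generic analytic system has $\mu\geq q=\lfloor n/(k+1)\rfloor$.}
We have $m\geq k(q-1)+q$. At a generic point $x_0$, we first find independent vectors $v_1,\dots,v_q\in D$ with $\Omega(v_i,v_j)=0$, such that $a\mapsto(\Omega(a,v_j))_{j<q}$ is onto.

Among the $g_i$ with $i\geq q$, choose $q-1$ disjoint groups of $k$ vectors, with spans $W_1,\dots,W_{q-1}$. For $i<q$, solve the equations $\Omega(v_i,v_j)=0$, $j<i$, with $v_i\in g_i+W_1+\dots+W_{i-1}$. The determinants of the maps
\[
W_1\oplus\dots\oplus W_i\to\R^{ki},\qquad a\mapsto(\Omega(a,v_j))_{j\leq i},
\]
are rational functions of $\Omega$ over $\Q$. They are nonzero when each $\Omega(\cdot,g_j)$, $j<q$, is the projection onto $W_j\simeq\R^k$. Hence they are nonzero at $x_0$. The common kernel of the $\Omega(\cdot,v_j)$, $j<q$, has dimension at least $q$, and provides $v_q$.

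Start with $x=\kappa\in\R^n$ and add the variables $y_1,\dots,y_q$ one at a time, by solving
\[
\partial_ix=V_i(x,\partial_1x,\dots,\partial_{i-1}x)
\]
with the previous map as data on $y_i=0$. Here $V_i$ is an analytic solution of the full rank linear system $\omega(V_i)=0$, $d\omega(V_i,\partial_jx)=0$ for $j<i$, equal to $v_i$ at the base point. Since $\partial_i\,\omega(\partial_jx)=0$, all the $\partial_jx$ stay in $D$. We obtain an explicit family of rank $q$. This proves all the lower bounds of the theorem.

\medskip
\emph{2. If the formal rank exceeds $\ell-1\geq3$, there is a rigid distribution with $e\geq\ell$ and $f\leq3\cdot2^{\ell-1}-8$.}
Start from $\Delta_0$ as in Section \ref{sec2m}, and let $\Delta_{i+1}$ be the saturation of $\Delta_i^+$. Put $e_i=e(\Delta_i)$, $t_i=\dim\pi\Delta_i$, $\tau_0=1$ and $\tau_i=t_i-t_{i-1}$. By Lemma \ref{stop}, $e_{i+1}>e_i$ as long as $e_i<\ell$. From \eqref{growth} and \eqref{first},
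\begin{equation}\label{step}
f(\Delta_i')\leq f(\Delta_i)+\tau_i,\qquad f(\Delta_i^+)\leq f(\Delta_i)+2\tau_i+e(\Delta_i')-e_i .
\end{equation}
Hence $\tau_{i+1}\leq2\tau_i+2(e_{i+1}-e_i)$. With $u_i=3\cdot2^{e_i-2}$, induction gives $\tau_i\leq u_i-2$ and $t_i\leq2u_i-3$ as long as $e_i<\ell$.

Let $i$ be the last index with $e_i<\ell$. Take $\Delta_i'$ if $e(\Delta_i')\geq\ell$, and $\Delta_i^+$ otherwise. By \eqref{step}, this distribution has
\[
f\leq3\cdot2^{e_i}-8+\ell-2e_i\leq3\cdot2^{\ell-1}-8 .
\]

\emph{3. Upper bounds for $\gamma\geq2$.}
For $3\leq\ell\leq6$ we use Proposition \ref{key} with ratio $\ell-1$ and $s=2\ell-4$, so that $c=1/2<\lambda$. The value $f_*=2$ for $\ell=3$ comes from the proof of Theorem \ref{thm2m}, and the others from step 2. Condition \eqref{numer} holds:
\[
\begin{array}{c|cccc}
\ell&3&4&5&6\\ \hline
f_*&2&16&40&88\\
(1+c)f_*+c(\ell^2-3)&6&30.5&71&148.5\\
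\varphi_*&6&35&210&1287
\end{array}
\]
So $\mu\leq\ell-1$ eventually if $\gamma\leq\ell-1$.

For $\ell\geq7$ and any $\gamma<\ell$, take $s=\ell-2$, so that $\lambda=1>c$. It suffices that $\binom{2\ell-3}{\ell-1}\geq3\cdot2^\ell+\ell^2-19$. For $\ell=7$ this reads $462\geq414$. When $\ell$ increases by one, the left side is multiplied by more than three and the right side by less than three. So $\mu\leq\ell-1$ eventually if $\gamma<\ell$ and $\ell\geq7$.

\medskip
\emph{4. Upper bound for $\gamma<2$.}
Suppose that the formal rank exceeds one, and take $Y$ from Lemma \ref{start}. Let $\Lambda_j$ be the span of $Y$ and of the $\ad_Y^iG$ with $i<j$. Up to sign, the latter are coordinate fields or zero. Hence $\Lambda_j$ is rigid and $[\Lambda_i,\Lambda_j]\subset\Lambda_{i+j}$.

Give weight one to $Y$ and $G$. For each $j\geq2$ with $\Lambda_j\neq\Lambda_{j-1}$, choose one more basis field in $\Lambda_j$, of weight $j$. If $\pi\Lambda_j=\pi\Lambda_{j-1}$, choose it in $\ker\pi$ and call it vertical. The nonvertical basis fields have independent images. By commuting factors, every product of basis fields and functions of total weight at most $w$ is a combination of ordered monomials of weight at most $w$, with the vertical factors on the right. Let $N_w$ be the number of such monomials without vertical factors.

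If $Z\in\Lambda_j$ is vertical, then $Z\xi=-\pi\delta Z\in\cM\otimes\pi\Lambda_j$, and $Z(\omega\xi)=\omega Z\xi$. Thus the monomials of weight at most $w+1$ that have a vertical factor, applied to the components of $\xi$ and $\omega\xi$, span a space of dimension at most some $C_w$ that depends only on $w$.

Since $\delta Y=\delta G=0$, we have $P_Y\xi=\eta(Y)$ and $P_G\xi=\eta(G)$. Apply the $N_w$ monomials to these $2k$ equations. The right-hand sides are independent, by Lemma \ref{embed} and their leading terms in $p$. The left-hand sides involve $\omega\xi$ up to weight $w+1$ and $\xi_1,\dots,\xi_m$ up to weight $w$. Therefore
\[
2kN_w\leq kN_{w+1}+mN_w+C_w .
\]
Fix $1<b<3-\gamma$. For any given $w$ and all large $k$, we get $N_w\geq b^w$. But $N_w$ is at most $(w+1)^2$ times the number of partitions of $w$, which grows subexponentially. This is a contradiction if $w$ was chosen large enough. Hence $\mu\leq1$ eventually.
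\end{proof}

\section{Non-flatness of systems with at least $m+Cm^{5/6}$ states}
\label{secflat}

\begin{thm}\label{thmflat}
There is an absolute constant $C$ such that every generic smooth system with $m\geq3$ and $n\geq m+Cm^{5/6}$ has $\mu<m$. Such a system is nowhere flat and nowhere linearizable by regular dynamic feedback.
\end{thm}

The distributions of Section \ref{secratio} grow exponentially with $\ell$. The next proposition replaces them by distributions of polynomial size, at the price of a weaker bound on the rank.

\begin{prop}\label{poly}
Let $\ell\geq3$. If every rigid distribution with $f\leq80\ell^5$ has $e\leq\ell$, then the formal rank is at most $100\ell^5$.
\end{prop}

\begin{proof}
Put $J=\ell+1$ and $d=3\ell J$. Let $X$ be the space of linear forms on $\cT$ that factor through $\pi$. Fields act on forms by Lie derivation. By \eqref{bracket}, $G\theta\in X$ whenever $\theta$ factors through $\omega\pi$.

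\medskip
\emph{1. A fixed point.}
For an invariant distribution $\Delta$, set
\[
\widehat\Delta=\sum_{i,j\leq J}\ad_G^j\ad_F^i\Delta,\qquad H=\widehat\Delta^{\,+}.
\]
The operator $\ad_F^i$ is annihilated by $i+1$ commutations with $\ad_G$, so $\widehat\Delta$ is invariant. Define
\begin{align*}
\cY&=\{\theta\in X\mid G^j\theta\text{ vanishes on }H\cap\ker\pi\text{ for all }j\leq d\},\\
\Delta^\sharp&=\{Z\in H\mid (G^j\theta)(Z)=0\text{ for all }\theta\in\cY,\ j\geq0\}.
\end{align*}
Then $\Delta^\sharp$ is invariant, and it increases with $\Delta$.

Assume $\dim\pi\Delta\leq d\ell$. Consider any chain $\Theta_{i+1}=\Theta_i+[Y,\Theta_i]$ with $Y=F$ or $Y=G$. By \eqref{growth} and induction, $f(\Theta_{i+1})-f(\Theta_i)\leq f(\Theta_0)+e(\Theta_i)$. So $f(\Theta_i)+\ell\leq(i+1)(f(\Theta_0)+\ell)$ as long as the earlier terms have $e\leq\ell$. The distribution $H$ is obtained from $\Delta$ by four such chains of rigid distributions, of lengths $J,J,1,1$. Using the hypothesis at each step, we get
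\[
e(H)\leq\ell,\qquad \dim\pi H\leq f(H)+\ell\leq4(J+1)^2(d\ell+\ell)\leq80\ell^5 .
\]

Let $X_0=X|_H$, and let $X_j$ consist of the $\theta\in X_0$ with $G^i\theta\in X_0$ for all $i\leq j$. Then $\dim X_0/X_1\leq\ell$, and $G$ induces injections $X_{j+1}/X_{j+2}\to X_j/X_{j+1}$. So $\cY|_H=X_d$ has codimension at most $d\ell$ in $X_0$, and $\dim\pi\Delta^\sharp\leq d\ell$. Choose bases of the quotients compatibly with these injections, as for the Brunovsk\'y form. We obtain at most $\ell$ forms $\theta_l\in\cY$ such that
\begin{equation}\label{brun}
K[G]\cY|_H=X_\infty+\sum_lK[G]\theta_l|_H,\qquad X_\infty=\bigcap_jX_j .
\end{equation}

Now iterate $\Delta\mapsto\Delta^\sharp$, starting from the span of the $\partial/\partial y_i^{(j)}$ with $j>r$. This gives an increasing sequence of distributions of finite codimension, which must stabilize. From now on $\Delta$ is its limit. Thus $\Delta=\Delta^\sharp$ and $\dim\pi\Delta\leq d\ell$.

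\medskip
\emph{2. Reduction to a dimension estimate.}
Let $\cZ_j$ be the span of the $F^iG^b\theta$ with $\theta\in\cY$, $b\geq0$ and $i\leq j$. We shall find $j\leq\ell$ such that
\begin{equation}\label{goal}
\dim\big(\cZ_{j+1}|_\Delta\,/\,\cZ_j|_\Delta\big)\leq80\ell^5+(\ell+3)d\ell .
\end{equation}
This implies the proposition. Indeed, let $W$ be the annihilator of $\cZ_j$ in $\Delta\cap\ker\pi$. It contains the coordinate fields of order greater than $r+j$. If $Z\in W$ also annihilates $\cZ_{j+1}$, then $[F,Z]$ is a horizontal field of $H$ that annihilates $\cZ_j$. It therefore lies in $\Delta^\sharp=\Delta$. The horizontal fields of $\Delta$ that annihilate $\cZ_j$ have dimension at most $\ell$ modulo $W$. Hence
\[
\dim(W+[F,W])/W\leq\ell+80\ell^5+(\ell+3)d\ell\leq100\ell^5 .
\]

\emph{3. Two commuting operators.}
Extend the scalars to $L=K(\sigma)$, where $\sigma$ is a new variable, and put
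\[
\tF=F-\sigma B,\qquad \tG=G+\partial/\partial\sigma .
\]
These operators commute, and $\tF=e^{-\sigma G}Fe^{\sigma G}$. Let $\Xi_i$ be the $L$-span of the $\ad_{\tF}^{b}\Delta$ with $b\leq i$. The last identity shows that $\Xi_J\subset L\otimes\widehat\Delta$.

Let $E=\pi H\cap D$. For $Z\in\widehat\Delta\cap\ker\pi$, the vectors $\pi[F,Z]$ and $\pi[G,Z]$ lie in $E$, and
\[
\omega\pi[B,Z]=P_G\pi[F,Z]-P_F\pi[G,Z]\in\Omega(E,\pi G)+\Omega(E,\pi F).
\]
So the linear map $Z\mapsto\pi[\tF,Z]$ has rank at most $3\ell$ on $\Xi_J\cap\ker\pi$.

Let $S_i$ be the subspace of those $\theta\in L\otimes X_0$ such that $\tF^b\theta$ vanishes on $\Xi_{J-b}\cap\ker\pi$ for all $b\leq i$. For $\theta\in S_{i-1}$ and $Z\in\Xi_{J-i}\cap\ker\pi$, the expression
\[
(\tF^i\theta)(Z)=-(\tF^{i-1}\theta)([\tF,Z])
\]
is bilinear, and it vanishes when $\pi[\tF,Z]=0$. Thus $S_i$ has codimension at most $3\ell$ in $S_{i-1}$, and $S_J$ has codimension at most $d$ in $L\otimes X_0$.

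Since $\theta_l,\dots,G^d\theta_l$ restrict to elements of $X_0$, there is a nonzero operator $U_l\in L[\tG]$ of order at most $d$ with $U_l\theta_l\in S_J$. Put $u_{il}=\tF^i\theta_l|_\Delta$. Applying $\tF^i$ to $U_l\theta_l$ gives relations
\begin{equation}\label{rel}
U_lu_{il}+\sum_{b<i}U_{ibl}\,u_{bl}\in L\otimes X|_\Delta\qquad(0\leq i\leq J),
\end{equation}
where all the operators belong to $L[\tG]$ and have order at most $d$.

\medskip
\emph{4. Proof of \eqref{goal}.}
Take a basis of $X|_\Delta$ in which all but $e(\Delta)$ elements factor through $\omega\pi$. Let $M$ be the abstract $L[\tG]$-module generated by this basis and the $u_{il}$. Its relations are \eqref{rel} and the first order relations that express $G\theta$ in the basis, for the basis elements $\theta$ that factor through $\omega\pi$. Then $M$ has rank at most $\ell$. The orders of its relations add up to at most $(J+1)d\ell+d\ell=(\ell+3)d\ell$.

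The torsion of a finitely presented $L[\tG]$-module has dimension over $L$ at most the sum of the orders of its relations. Indeed, row reduction makes the leading coefficients of the relations independent without increasing this sum. If the rank is $\rho$ and $b$ is large, the derivatives of order at most $b$ of the generators then span a space of dimension $\rho(b+1)$ plus that sum. Modulo torsion they span at least $\rho(b+1)$ dimensions.

Let $M_j\subset M$ be generated by the $u_{il}$ with $i\leq j$. For some $j\leq\ell$, the modules $M_j$ and $M_{j+1}$ have the same rank. Then $M_{j+1}/M_j$ lies in the torsion of $M/M_j$, so its dimension is at most $(\ell+3)d\ell$.

Map $M$ to the actual forms on $\Delta$, and apply $e^{\sigma G}$. This is compatible with the field embedding $e^{\sigma G}:L\to K((\sigma))$. It turns $\tG$ into $\partial/\partial\sigma$, and sends $u_{il}$ to
\[
\sum_{b\geq0}\frac{\sigma^b}{b!}\,F^iG^b\theta_l|_\Delta .
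\]
Reduce the coefficients modulo $\cZ_j|_\Delta$, which kills $M_j$. The series with $i=j+1$ then lie in a subspace over $K((\sigma))$ that has dimension at most $(\ell+3)d\ell$ and is stable under $\partial/\partial\sigma$. The reduced echelon basis of such a subspace has zero derivative, so it is defined over $K$. Hence the $F^{j+1}G^b\theta_l|_\Delta$, for all $b$ and $l$, span at most $(\ell+3)d\ell$ dimensions modulo $\cZ_j|_\Delta$.

For $i\leq J$, the form $F^i\theta|_\Delta$ depends only on $\theta|_H$. By \eqref{brun}, the rest of $\cZ_{j+1}|_\Delta$ therefore contributes at most $\dim X_\infty\leq80\ell^5$ dimensions. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmflat}]
Take $C$ large. If $k\geq m$, Theorem \ref{thm2m} gives $\mu\leq2<m$. If $k<m$, then $m\geq C^6$ is large. Put $\ell=\lceil m^{1/6}\rceil$ and $s=7$, so that $\varphi_*\geq m>k$. By the first part of Proposition \ref{key}, a rigid distribution with $e\geq\ell$ and $f\leq80\ell^5$ would force
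\[
k\leq80\ell^5+18m/(\ell-1)<Cm^{5/6}.
\]
So Proposition \ref{poly} applies, and Lemma \ref{ranklem} gives $\mu\leq100\ell^5<m$.
\end{proof}

\section{Conclusions}

For generic analytic driftless systems with many constraints and a bounded ratio $n/(n-m)$, this ratio governs the number of arbitrary functions in explicit trajectories, whatever the order of the derivatives. With $2m$ or $2m-1$ states and $m$ large, the number is exactly two. Generic systems with $m\geq3$ inputs fail to be flat as soon as they have $Cm^{5/6}$ constraints.

Several questions remain. For $2<\gamma<6$, and for integer $\gamma\geq2$, Theorem \ref{thmratio} determines $\mu$ only to within one. The thresholds $k_0$ and $C$ have not been computed, so the upper bounds decide no particular small dimension. We do not claim that the exponent $5/6$ is optimal.

\section{Appendix: Proof of Proposition \ref{key}}

Choose horizontal fields $Y_1,\dots,Y_\ell\in\Delta$ with independent images, and let $E\subset D$ be the span of these images. We use indeterminates $q=(q_1,\dots,q_\ell)$. For a subspace $R\subset Q$, we have a linear map
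\[
\Gamma_R:\omega^{-1}R\to(Q/R)^\ell,\qquad \zeta\mapsto(P_{Y_i}\zeta)_i .
\]
We call $R$ \emph{terminal} if no nonzero $h\in K[q]\otimes Q/R$ satisfies
\begin{equation}\label{kernel}
(q_1h,\dots,q_\ell h)\in K[q]\otimes\operatorname{im}\Gamma_R .
\end{equation}
We first prove the expected count for terminal subspaces. We then show that $\omega\pi\Delta$ lies in a terminal subspace that is not much larger.

\begin{lem}\label{symbol}
If $R\supset\omega\pi\Delta$ is terminal and has dimension $f$, then $\ell(k-f)\leq n$.
\end{lem}

\begin{proof}
Let $\Pi:(Q/R)^\ell\to V=\operatorname{coker}\Gamma_R$ be the projection. Let $h\in\cM^{k-f}$ represent $\omega\xi$ in a basis of $Q/R$. Splitting $\xi$ along $\omega^{-1}R$ and a complement, we deduce from \eqref{lin} that
\begin{equation}\label{over}
\Pi\big(Y_ih+C_ih\big)_i=\Pi\big(\eta(Y_i)\big)_i
\end{equation}
for some matrices $C_i$ over $K$. Terminality says that the symbol $\Sigma(q):h\mapsto\Pi(q_ih)_i$ is injective over $K(q)$.

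Only finitely many partial derivatives act nontrivially on $h$ and $\Phi$. Let $\cD$ be the ring of differential operators that they generate over $K$, so that the $Y_i$ may be replaced in \eqref{over} by elements of $\cD$. Let $S\subset\cD$ be the multiplicative set of operators whose principal symbol stays nonzero after the substitution $\partial\mapsto\sum_ap_a\,\partial\Phi_a$.

For a finitely generated $\cD$-module, the radical of the annihilator of the associated graded module does not depend on the good filtration (\cite[Appendix D]{HTT}). Suppose that the graded module is killed by the symbol of an element of $S$. Applying this fact to a cyclic submodule, we see that each element of the module is killed by an operator whose symbol is a power of that symbol, hence by an element of $S$.

Applied to $\cD/\cD U$ with $U\in S$, this shows that $S$ is a left Ore set. It also applies to $(\cN+\cD h)/\cN$. Indeed, by \eqref{over}, the graded module of this quotient is killed by a nonzero maximal minor of $\Sigma$, and the linear forms $p(\pi Y_i)$ are independent. Hence $S^{-1}(\cN+\cD h)=S^{-1}\cN$.

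Let $\widehat\cN$ be the $\cD$-module of formal sums $\sum_{j\leq j_0}a_j$, where $a_j\in K(p)^{km}$ is homogeneous of degree $j$. An element of $S$ acts on it as the product by a nonzero homogeneous polynomial plus terms of lower degree, hence bijectively. So the inclusion $\cN\subset\widehat\cN$ extends to $\cN+\cD h$, and \eqref{over} has a solution $\sum_jh_j$ with components in $\widehat\cN$.

The right side of \eqref{over} has degree zero and $\Sigma$ is injective, so $h_j=0$ for $j\geq0$. With $q_i=p(\pi Y_i)$, the terms of degree zero give $\Sigma(q)h_{-1}=\Pi(\eta(Y_i))_i$. The coefficients of the $\eta^0_{\alpha i}$ on the right span $V$, because the $\pi Y_i$ are independent vectors of $D$. Thus $\Sigma(q)$ is onto, and
\[
k-f\geq\dim V\geq\ell(k-f)-(m+f).\qedhere
\]
\end{proof}

\begin{lem}\label{mac}
If $h_1,\dots,h_\varphi\in K[q]$ are independent forms of the same degree, then the products $q_ih_j$ span a space of dimension at least $\varphi+\lambda\min(\varphi,\varphi_*)$.
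\end{lem}

\begin{proof}
By Macaulay's theorem (\cite{Macaulay}), this dimension is smallest when the $h_j$ are the first $\varphi$ monomials in lexicographic order.

If $\varphi\leq\varphi_*$, we may multiply or divide by a power of $q_1$ and assume that their degree is $s$. Give the pair $(i,j)$ a weight equal to the exponent of $q_i$ in $q_ih_j$. The total weight is $(s+\ell)\varphi$, and each monomial of degree $s+1$ receives weight at most $s+1$. So there are at least $(1+\lambda)\varphi$ distinct products. Beyond $\varphi_*$, each further monomial $h_j$ adds at least the product $q_\ell h_j$.
\end{proof}

\begin{lem}\label{levi}
Let $R\subset Q$ have dimension $f$, and put $A(R)=\{a\in D\mid\Omega(a,E)\subset R\}$.
\begin{enumerate}
\item If $b_0=\dim(A(R)\cap E)$ and $b=\dim A(R)-b_0$, then
\[
\big(\ell b+b_0(\ell-1)/2\big)(k-f)\leq(b+\ell)m+fk .
\]
\item If $a_1,\dots,a_b\in D$ are independent modulo $E$, and $\Omega(a_j,E_j)\subset R$ for some hyperplanes $E_j\subset E$, then
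\[
b(\ell-1)(k-f)\leq b(m+\ell)+\ell m+fk .
\]
\end{enumerate}
\end{lem}

\begin{proof}
In each case, the vectors and subspaces involved are defined over a subfield of $K$ whose transcendence degree over $\Q$ is at most the right side. Over this subfield, the coefficients of $\Omega$ satisfy independent linear equations whose number is at least the left side. The inequality follows because these coefficients are algebraically independent over $\Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $R_0=\omega\pi\Delta$. If $R_i$ is not terminal, choose a nonzero homogeneous solution $h$ of \eqref{kernel}, and let $R_{i+1}/R_i$ be the span of its coefficients. The process ends at a terminal subspace. Put $f_i=\dim R_i$ and $\varphi_i=f_{i+1}-f_i$.

By Lemma \ref{mac}, the coefficients of $(q_1h,\dots,q_\ell h)$ span a subspace of
\[
\operatorname{im}\Gamma_{R_i}\cap(R_{i+1}/R_i)^\ell
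\]
of dimension at least $\varphi_i+\lambda\min(\varphi_i,\varphi_*)$. The preimage of $(R_{i+1}/R_i)^\ell$ under $\Gamma_{R_i}$ lies between $\ker\Gamma_{R_i}$ and $\ker\Gamma_{R_{i+1}}$. It is contained in $\omega^{-1}R_i$, and it meets $D$ in $A(R_{i+1})$. Therefore
\begin{equation}\label{cascade}
\sum_{j\leq i}\big(\varphi_j+\lambda\min(\varphi_j,\varphi_*)\big)\leq f_i+\dim A(R_{i+1}).
\end{equation}

\emph{Part 1.} Here $\varphi_j\leq k\leq\varphi_*$. Since $\dim A(R)\leq m$, inequality \eqref{cascade} gives $\lambda\sum_j\varphi_j\leq f_0+m\leq n$. By Lemma \ref{symbol},
\[
k\leq f_*+n/\lambda+n/\ell\leq f_*+(s+2)n/(\ell-1).
\]

\emph{Part 2.} Suppose that such distributions exist along a sequence with $k\to\infty$ and $m/k\leq\gamma-1+o(1)$. For bounded $f=\dim R$, the first part of Lemma \ref{levi} gives
\[
\dim A(R)\leq c(f+\ell^2)-\ell+b_0\big(1-c(\ell-1)/2\big)+o(1).
\]
The right side is affine in $b_0\in[0,\ell]$. Evaluating it at both ends, and using $\ell\geq3$ and $c<1$, we obtain
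\begin{equation}\label{abound}
\dim A(R)\leq c(f+\ell^2-3)+o(1).
\end{equation}

We next show that $f_{i+1}$ is bounded if $f_i$ is. Write $\omega^{-1}R_i=D\oplus T$ and
\[
(q_jh)_j=\Gamma_{R_i}\big(a(q)+\zeta(q)\big),
\]
where $a$ and $\zeta$ are polynomials with values in $D$ and $T$. The space $\widetilde R=R_i+\sum_jP_{Y_j}T$ has dimension at most $(\ell+1)f_i$. For every nonzero $q\in K^\ell$, the map $\Omega(a(q),\cdot)$ sends the hyperplane $\{\sum_jv_j\pi Y_j\mid\sum_jv_jq_j=0\}$ of $E$ into $\widetilde R$. Since $\gamma<\ell$, the second part of Lemma \ref{levi} bounds the dimension of the span of the $a(q)$. So the coefficients of $a+\zeta$ span a space of bounded dimension, and $\varphi_i$ is bounded.

Put $B_*=(1+c)f_*+c(\ell^2-3)$. We prove by induction on $i$ that, for large $k$,
\begin{equation}\label{induct}
\varphi_j\leq\varphi_*\ \ (j\leq i),\qquad (\lambda-c)\sum_{j\leq i}\varphi_j\leq B_*+1 .
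\end{equation}
If this holds for $i-1$, then $f_i$ and $f_{i+1}$ are bounded independently of $i$ and $k$. Hence \eqref{cascade} and \eqref{abound} give, uniformly in $i$,
\[
\varphi_i+\sum_{j\leq i}\big(\lambda\min(\varphi_j,\varphi_*)-c\varphi_j\big)\leq B_*+o(1).
\]
The terms with $j<i$ equal $(\lambda-c)\varphi_j\geq0$. If $\varphi_i>\varphi_*$, the left side is at least $(1+\lambda-c)\varphi_*$, which exceeds $B_*$ by a fixed amount, according to \eqref{numer}. So $\varphi_i\leq\varphi_*$, and \eqref{induct} follows.

The terminal subspace thus has bounded dimension $f$. Lemma \ref{symbol} gives $\ell(k-f)\leq n\leq(\gamma+o(1))k$, which contradicts $\gamma<\ell$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} D. Avanessoff and J.-B. Pomet, Flatness and Monge parameterization of two-input systems, control-affine with 4 states or general with 3 states, \emph{ESAIM Control Optim. Calc. Var.} 13 (2007), 237--264.

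\bibitem{BCGGG} R. Bryant, S.-S. Chern, R. Gardner, H. Goldschmidt and P. Griffiths, \emph{Exterior Differential Systems}, Springer, 1991.

\bibitem{Cartan} \'E. Cartan, Sur l'\'equivalence absolue de certains syst\`emes d'\'equations diff\'erentielles et sur certaines familles de courbes, \emph{Bull. Soc. Math. France} 42 (1914), 12--48.

\bibitem{CLM} B. Charlet, J. L\'evine and R. Marino, On dynamic feedback linearization, \emph{Systems Control Lett.} 13 (1989), 143--151.

\bibitem{FLMR} M. Fliess, J. L\'evine, P. Martin and P. Rouchon, Flatness and defect of non-linear systems: introductory theory and examples, \emph{Int. J. Control} 61 (1995), 1327--1361.

\bibitem{Gromov} M. Gromov, Carnot--Carath\'eodory spaces seen from within, in \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996, 79--323.

\bibitem{GKS} C. Gst\"ottner, B. Kolar and M. Sch\"oberl, A flat system possessing no $(x,u)$-flat output, arXiv:2206.03845.

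\bibitem{HGS} G. Hartl, C. Gst\"ottner and M. Sch\"oberl, A structurally flat triangular form for three-input systems, arXiv:2604.02510.

\bibitem{Hilbert} D. Hilbert, \"Uber den Begriff der Klasse von Differentialgleichungen, \emph{Math. Ann.} 73 (1912), 95--108.

\bibitem{HTT} R. Hotta, K. Takeuchi and T. Tanisaki, \emph{D-Modules, Perverse Sheaves, and Representation Theory}, Birkh\"auser, 2008.

\bibitem{Johnson} J. Johnson, K\"ahler differentials and differential algebra, \emph{Ann. of Math.} 89 (1969), 92--98.

\bibitem{Levine} J. L\'evine, Differential flatness by pure prolongation: necessary and sufficient conditions, arXiv:2303.17761.

\bibitem{LF} J. L\'evine and J. Franch, On driftless systems with $m$ controls and $2m$ or $2m-1$ states that are flat by pure prolongation, arXiv:2511.06511.

\bibitem{Macaulay} F. S. Macaulay, Some properties of enumeration in the theory of modular systems, \emph{Proc. London Math. Soc.} 26 (1927), 531--555.

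\bibitem{MR94} P. Martin and P. Rouchon, Feedback linearization and driftless systems, \emph{Math. Control Signals Systems} 7 (1994), 235--254.

\bibitem{MR95} P. Martin and P. Rouchon, Any (controllable) driftless system with $m$ inputs and $m+2$ states is flat, \emph{Proc. 34th IEEE Conference on Decision and Control}, 1995.

\bibitem{Pansu} P. Pansu, Submanifolds and differential forms on Carnot manifolds, after M. Gromov and M. Rumin, arXiv:1604.06333.

\bibitem{Rouchon} P. Rouchon, Necessary condition and genericity of dynamic feedback linearization, \emph{J. Math. Systems Estim. Control} 4 (1994).

\bibitem{Sluis} W. M. Sluis, A necessary condition for dynamic feedback linearization, \emph{Systems Control Lett.} 21 (1993), 277--283.

\end{thebibliography}

\end{document}
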